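\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[small]{caption}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\SP}{\mathsf{SP}}
\newcommand{\alloc}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}

\title{The Price of Envy-Freeness with Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy-freeness for mixed goods (EFM) is a fairness notion for dividing divisible and indivisible goods together, and the most common divisible good is money.
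We ask how the \emph{price of EFM}, its worst-case loss of social welfare, depends on the amount of money.
Suppose that utilities are additive, that no agent values the set of all goods above~$1$, and that there are $\tau\in(0,1)$ units of money per agent, which are not counted in the welfare.
For indivisible goods, we show that some complete EFM allocation retains a $2\sqrt{\tau}-\tau$ fraction of the optimal welfare, and that no larger fraction can be guaranteed for all numbers of agents.
The same fraction is optimal for envy-free allocations of divisible goods.
For every such~$\tau$, the price becomes strictly higher if one divisible good is added to the indivisible goods and the money, or if EFM is strengthened to its ``up to any good'' version EFXM.
Allowing partial allocations, we determine the price in these two cases within a factor of $1+\tau$.
Finally, in the usual model with two agents and scaled utilities, we show that the price of EFM with a single homogeneous divisible good is exactly~$4/3$.
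This lies strictly between the known values of $8/7$ for no divisible good and $3/2$ for two or more.
\end{abstract}

\section{Introduction}

An allocation is \emph{envy-free (EF)} if no agent prefers the bundle of another agent to her own.
Divisible goods can always be allocated in this way, but indivisible goods cannot.
For the latter, one usually asks for \emph{envy-freeness up to one good (EF1)} \citep{Lipton04,Budish11} or for the stronger \emph{envy-freeness up to any good (EFX)} \citep{Caragiannis19}.
An estate, however, typically contains resources of both kinds, such as a house, some paintings and a bank account.
For this setting, \citet{BeiLi21} introduced \emph{envy-freeness for mixed goods (EFM)}.
It forbids all envy towards a bundle that contains something divisible, and applies the EF1 test to the other bundles.
Using the EFX test instead gives \emph{envy-freeness up to any good for mixed goods (EFXM)} \citep{BeiLi21,Nishimura23}.

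The \emph{price} of a fairness notion is the worst-case ratio between the optimal social welfare and the welfare of the best fair allocation \citep{Bertsimas11,Caragiannis12}.
With $n$ agents, the prices of EF1 and EFX are $\Theta(\sqrt n)$ for scaled utilities and $\Theta(n)$ for unscaled utilities \citep{BeiLu21,Barman20,Bu22}.
\citet{Li24} proved the same bounds for EFM and EFXM.
For two agents with scaled utilities, they showed that the price of EF1 is~$8/7$, while the price of EFM is~$3/2$, which is also the price of EFX.
They took this as a sign that EFM may be closer to EFX than to EF1.

In these results, divisible goods appear only as a source of extra constraints.
Money should also help, because an agent who would block an efficient allocation can be compensated.
Moreover, the instance of \citeauthor{Li24} that gives the ratio~$3/2$ has two different divisible goods, so it does not describe an estate whose only divisible part is money.
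This leads to our question.
\begin{quote}
\emph{What is the price of EFM when the divisible good is money, and how fast does it fall as the amount of money grows?}
\end{quote}

In this paper, we answer this question for additive utilities.
We choose the unit of money so that no agent values the set of all goods above~$1$, and we suppose that there are $\tau\in(0,1)$ units per agent.
Money is worth the same to everybody, so we leave it out of the social welfare.
The answer is expressed by two functions,
\begin{equation}\label{eq:phipsi}
\varphi(\tau)\coloneqq 2\sqrt\tau-\tau
\qquad\text{and}\qquad
\psi(\tau)\coloneqq\min_{t\in\{1,2,\dots\}}\frac{1+t^2\tau}{1+t},
\end{equation}
which satisfy $\psi(\tau)<\varphi(\tau)$.
We also settle the case of two agents and one divisible good in the model of \citeauthor{Li24}, where the divisible good is scaled and counted like any other good.
Tables~\ref{tab:two} and~\ref{tab:many} summarize the results, and we point out the following features.
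\begin{itemize}
\item For indivisible goods and money, the price of EFM, taken over all numbers of agents, is exactly $1/\varphi(\tau)$.
For example, $\tau=0.01$ guarantees $19\%$ of the optimal welfare, whereas without money the guarantee tends to zero as $n$ grows.
The price is the same for scaled and unscaled utilities, and it equals the price of envy-freeness for divisible goods and money.

\item The resemblance between EFM and EFX depends on having a second divisible good.
With only one, EFM is strictly cheaper than EFXM in both tables.
With two, the prices are equal in Table~\ref{tab:two} and within a factor of $1+\tau$ in Table~\ref{tab:many}.

\item For $n$ agents and a total of $T\le n$ units of money, the prices of EFM and EFXM are $\Theta(\sqrt{n/(1+T)})$ for scaled utilities and $\Theta(\min\{n,\sqrt{n/T}\})$ for unscaled utilities (Theorem~\ref{thm:orders}).
The case $T=0$ is the result of \citeauthor{Li24}, and partial allocations are allowed as in their work.

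\item For \emph{exact} envy-freeness with subsidies, we determine the optimal leading term of the per-agent subsidy that secures a given fraction of the optimal welfare for all numbers of agents (Corollary~\ref{cor:subsidy}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Price of Envy-Freeness for Two Agents with Scaled Utilities}
\label{tab:two}
\begin{tabular}{@{}lll@{}}
\toprule
Divisible goods & EFM & EFXM\\
\midrule
None & $8/7$ \citep{Li24} & $3/2$ \citep{BeiLu21}\\
At most one & $4/3$ (Thm.~\ref{thm:two}) & $3/2$ \citep{BeiLu21,Li24}\\
Two or more & $3/2$ \citep{Li24} & $3/2$ \citep{Li24}\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Price of Envy-Freeness with $\tau\in(0,1)$ Units of Money per Agent.
Each entry is a supremum over all numbers of agents, and holds for both scaled and unscaled utilities.
The upper ends of the intervals use partial allocations.}
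\label{tab:many}
\begin{tabular}{@{}lll@{}}
\toprule
Goods other than money & EFM & EFXM\\
\midrule
Divisible & $1/\varphi$ (Thm.~\ref{thm:divisible}) & $1/\varphi$ (Thm.~\ref{thm:divisible})\\
Indivisible & $1/\varphi$ (Thm.~\ref{thm:main}) & $[1/\psi,\,(1+\tau)/\psi]$ (Thm.~\ref{thm:mixed})\\
Mixed & $[1/\psi,\,(1+\tau)/\psi]$ (Thm.~\ref{thm:mixed}) & $[1/\psi,\,(1+\tau)/\psi]$ (Thm.~\ref{thm:mixed})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

\citet{Halpern19} asked how large a subsidy is needed to eliminate envy over indivisible goods.
For additive utilities, the largest value of a single good suffices for each agent \citep{Brustle20}, and this extends to goods and chores \citep{Lu26}.
\citet{Elmalem25} and \citet{Aziz25} showed how to hand out an amount of money that is too small to eliminate envy, and the latter used this to prove that EFM allocations exist in the presence of chores.

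The work closest to ours is that of \citet{Narayan21}, who studied the payments needed to combine exact envy-freeness with an $\alpha$ fraction of the optimal welfare.
Suppose that utilities are additive, that each of the $m$ goods is worth at most~$1$, and let $V$ be the largest utility of an agent in an optimal allocation.
They showed that transfers of total absolute value $n(\alpha V+2)$ suffice and can be found in polynomial time, and that $\frac14(\alpha-\frac1n)^2m$ can be necessary when $\alpha\ge 1/n$.
Their upper bound is thus linear in~$\alpha$, and their lower bound is quadratic.
In Corollary~\ref{cor:subsidy}, each agent is paid at most $(1-\sqrt{1-\alpha})^2V+n$.
The coefficient of~$V$ lies between $\alpha^2/4$ and $\alpha^2$, and it is optimal for per-agent subsidies.
Our additive term is larger than theirs, and we do not obtain a polynomial-time algorithm.
Our bounds for EFM have no additive term, and they apply even when there is too little money for any envy-free allocation of all the goods.

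Our proofs build on several known ideas.
The market in Section~\ref{sec:main} combines the first-price pacing equilibria of \citet{Conitzer22}, which are equilibria of quasi-linear Fisher markets \citep{Chen07}, with the price envy-freeness up to one good of \citet{Barman18}.
Section~\ref{sec:mixed} combines the minimal envied subsets of \citet{Chaudhury21} with the alternating-path argument for assignment markets \citep{Demange86}, and treats divisible goods by the limit argument of \citet{Li24}.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents, where $n\ge2$.
There is a finite set~$M$ of indivisible goods and a finite set~$D$ of homogeneous divisible goods, and we write $G=M\cup D$.
In addition, there are $T\ge0$ units of \emph{money}, which is not a member of~$G$.
For $T=0$, this is the model of \citet{Li24}.

\paragraph{Utilities}
Agent~$i$ has a value $u_i(g)\ge0$ for each $g\in G$.
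A \emph{bundle} $(M',\x)$ consists of a set $M'\subseteq M$ and a vector $\x\in[0,1]^D$, and its value to agent~$i$ is $\sum_{g\in M'}u_i(g)+\sum_{d\in D}x_du_i(d)$.
A unit of money is worth~$1$ to every agent.

\paragraph{Allocations}
An \emph{allocation}~$\alloc$ gives each agent~$i$ a bundle $A_i=(M_i,\x_i)$ and a payment $b_i\ge0$, without exceeding the supply of any good or of money.
It is \emph{complete} if all goods and all money are handed out, and \emph{partial} otherwise.
The \emph{utility} of agent~$i$ is $U_i\coloneqq u_i(A_i)+b_i$.
She \emph{envies} agent~$j$ if $U_i<u_i(A_j)+b_j$.

\paragraph{Scaling}
We choose the unit of money so that $u_i(G)\le1$ for all~$i$.
This loses no generality, since all values and~$T$ can be divided by a common factor.
Utilities are \emph{scaled} if $u_i(G)=1$ for all~$i$, and we speak of \emph{unscaled} utilities when this is not required.

\paragraph{Social Welfare}
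The \emph{social welfare} of~$\alloc$ is $\SW(\alloc)\coloneqq\sum_iu_i(A_i)$, and $\OPT$ denotes its maximum.
Throughout, $(O_1,\dots,O_n)$ is a partition of~$G$ that gives each good to an agent who values it most.
We write $o_i\coloneqq u_i(O_i)$, so that $\OPT=\sum_io_i$ and $o_i\le1$.

\paragraph{Fairness Notions}
In the fairness notions, money is treated like any other divisible good.

\begin{definition}[EFM and EFXM \citep{BeiLi21,Nishimura23}]
An allocation is \emph{EFM} if, whenever an agent~$i$ envies an agent~$j$, we have $\x_j=\mathbf 0$, $b_j=0$, and $U_i\ge u_i(M_j\setminus\{g\})$ for some $g\in M_j$.
It is \emph{EFXM} if, in addition, the last inequality holds for every $g\in M_j$.
\end{definition}

If $M=\emptyset$, both notions are envy-freeness.
If $D=\emptyset$ and $T=0$, they are EF1 and EFX.

\subsection{Price of Fairness}

\begin{definition}[Price of Fairness]
The \emph{price} of a fairness notion on an instance with $\OPT>0$ is $\OPT$ divided by the largest social welfare of a possibly partial allocation that satisfies the notion.
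The price on a class of instances is the supremum over the class.
The price \emph{with $\tau$ units of money per agent} refers to the instances with $T=\tau n$, for all~$n$.
\end{definition}

It does not matter whether all the money has to be paid out.
The proof is the addable-set argument of \citet{BeiLi21}.

\begin{lemma}\label{lem:payout}
Every EFM (resp., EFXM) allocation can be turned into an EFM (resp., EFXM) allocation that pays out all the money, allocates the same goods, and has at least the same social welfare.
\end{lemma}

\begin{proof}
Consider the allocations that satisfy the notion and use the given bundles, in any order and with any feasible payments.
They form a nonempty compact set.
Choose one with maximum social welfare and, subject to this, maximum total payment.
Draw an edge from~$i$ to~$j\neq i$ if $U_i\le u_i(A_j)+b_j$.
No cycle contains an edge with strict inequality, because rotating the bundles and payments along it would preserve fairness and increase the social welfare.

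Let $S$ be a strongly connected component with no incoming edge.
Then no agent in~$S$ is envied, and $U_i>u_i(A_j)+b_j$ for all $i\notin S$ and $j\in S$.
If some money were left, we could pay the same small amount to every agent in~$S$ without making any of them envied.
This contradicts our choice.
\end{proof}

\section{Two Agents}

In this section, $T=0$ and $D=\{d\}$.
The divisible good is therefore included in the scaling and in the social welfare, and the agents may value it differently.
This is how money appears when each agent's value for the whole estate, money included, is scaled to~$1$.

\begin{theorem}\label{thm:two}
For $n=2$, scaled utilities, $T=0$ and a single homogeneous divisible good, the price of EFM is~$\frac43$.
\end{theorem}

We use Lemma~3.3 of \citet{Li24}, by which two agents with scaled utilities always have a complete EFM allocation of social welfare at least~$1$.
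When the optimum is large, we instead order the goods as in the adjusted winner procedure \citep{Brams96}, an approach that \citet{BeiLu21} used for EF1.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Lower bound:}
For small $\varepsilon>0$, take two indivisible goods $g_1,g_2$ and the following values.
\begin{center}
\begin{tabular}{@{}l|ccc@{}}
\toprule
& $g_1$ & $g_2$ & $d$\\
\midrule
Agent~$1$ & $1/3+\varepsilon$ & $1/3+\varepsilon$ & $1/3-2\varepsilon$\\
Agent~$2$ & $1/2-\varepsilon$ & $1/2-\varepsilon$ & $2\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}
We have $\OPT=4/3-4\varepsilon$.
In an EFM allocation, agent~$2$ cannot hold both indivisible goods, since agent~$1$ prefers either of them to all of~$d$.
If agent~$2$ holds neither, the social welfare is at most $u_1(G)=1$.
If she holds one and the other is unallocated, it is less than~$5/6$.
If each agent holds one, then agent~$1$ cannot have more of~$d$ than agent~$2$, and the social welfare is at most $5/6+1/6=1$.
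Letting $\varepsilon\to0$ gives the bound.

\medskip\noindent
\emph{Upper bound:}
For a bundle~$X$, let $\SP(X)\coloneqq u_1(X)-u_2(X)$.
Giving $X$ to agent~$1$ and everything else to agent~$2$ yields social welfare $1+\SP(X)$.
Let $y\coloneqq\SP(O_1)=-\SP(O_2)$, so that $\OPT=1+y$.
If $y\le1/3$, the lemma quoted above suffices.
We may therefore assume that $y>1/3$, that $(O_1,O_2)$ is not envy-free, and by symmetry that agent~$2$ is envious.
Then $y\le u_2(O_2)<1/2$.
It suffices to find a complete EFM allocation in which the bundle~$X$ of agent~$1$ satisfies
\[
\SP(X)\ge\theta\coloneqq\frac{3y-1}{4},
\]
since $1+\theta=\frac34\OPT$.
Note that $\theta<y/4$.

Order the goods in~$O_1$ by nondecreasing ratio $u_2(g)/u_1(g)$, reading $0/0$ as~$0$.
Since $u_2(O_1)=u_1(O_1)-y\le(1-y)u_1(O_1)$, every prefix~$X$ of this order satisfies
\begin{equation}\label{eq:prefix}
u_2(X)\le(1-y)\,u_1(X),\qquad\text{that is,}\qquad \SP(X)\ge y\,u_1(X).
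\end{equation}
This includes prefixes that end with a fraction of~$d$.
In particular, $\SP(X)\ge\theta$ for every prefix with $u_1(X)\ge1/4$.

Let $S$ be the longest prefix of whole goods with $u_2(S)\le1/2$.
As $u_2(O_1)>1/2$, there is a next good~$g$.
Let $R\coloneqq G\setminus(S\cup\{g\})$, which contains~$O_2$.
By~\eqref{eq:prefix} and $y>1/3$, we have $u_1(S\cup\{g\})>3/4$, and hence $u_1(R)<1/4$.

If $g=d$, give agent~$1$ the set~$S$ and the fraction of~$d$ that makes her bundle worth exactly $1/2$ to agent~$2$.
This is a prefix that agent~$1$ values above~$3/4$, so the allocation is envy-free and we are done.
Suppose now that $g$ is indivisible.

\paragraph{Case 1: $u_1(S)\ge\frac12$}
Give $S$ to agent~$1$.
The allocation is envy-free, and $\SP(S)\ge\theta$.

\paragraph{Case 2: $\frac14\le u_1(S)<\frac12$}
If $d\in S$, give $S$ to agent~$1$.
Agent~$2$ is not envious, her bundle $R\cup\{g\}$ contains only indivisible goods, and $u_1(R)<u_1(S)$.
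If $d\notin S$, give $S\cup\{g\}$ to agent~$1$.
Now agent~$1$ is not envious, her bundle contains only indivisible goods, and
\[
u_2(S)\le(1-y)\,u_1(S)<\tfrac13<y\le u_2(R).
\]
In both situations, the allocation is EFM and agent~$1$ receives a prefix worth at least~$1/4$ to her.

\paragraph{Case 3: $u_1(S)<\frac14$}
Give only~$g$ to agent~$1$.
Since $u_1(g)>1/2$, she is not envious, so the allocation is EFM.
By~\eqref{eq:prefix},
\[
\SP(\{g\})\ge\SP(S\cup\{g\})-u_1(S)>\frac{3y}{4}-\frac14=\theta.\qedhere
\]
\end{proof}

\section{Arbitrary Number of Agents}

We now turn to the dependence on the amount of money.
We treat indivisible, divisible and mixed goods in this order, and then give bounds in terms of both~$n$ and~$T$.

\subsection{Price of EFM for Indivisible Goods and Money}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\tau\in(0,1)$.
For indivisible goods with $\tau$ units of money per agent, the price of EFM is exactly $1/(2\sqrt\tau-\tau)$, for both scaled and unscaled utilities.
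The upper bound is achieved by complete allocations.
\end{theorem}

The idea is to give every agent a budget of~$\tau$ and to sell the goods.
Agent~$i$ bids a fraction~$\beta_i$ of her value for each good, and she bids less than her full value only if her budget is used up.
She keeps any money that she does not spend.
Since the goods are indivisible, we let her exceed her budget by one good, and we forgive the excess.
This fits the definition of EFM: only an agent who has overspent can be envied, and such an agent holds no money.

\begin{lemma}\label{lem:market}
Let $D=\emptyset$ and $\tau>0$.
There are a partition $(M_1,\dots,M_n)$ of~$M$ and numbers $\beta_1,\dots,\beta_n\in(0,1]$ such that the prices $p(g)\coloneqq\max_j\beta_ju_j(g)$, extended additively to sets, satisfy the following for every agent~$i$:
\begin{enumerate}
\item[(i)] $p(g)=\beta_iu_i(g)$ for all $g\in M_i$;
\item[(ii)] if $M_i\ne\emptyset$, then $p(M_i\setminus\{g\})\le\tau$ for some $g\in M_i$;
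\item[(iii)] if $\beta_i<1$, then $p(M_i)\ge\tau$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[t]
\caption{Descending Bids}
\label{alg:bids}
\DontPrintSemicolon
\KwIn{An instance with $D=\emptyset$, a budget $\tau>0$, and a step size $\rho\in[\frac12,1)$.}
\KwOut{A partition of $M$ and a multiplier for each agent.}
$M_i\gets O_i$ and $\beta_i\gets1$ for all $i\in N$\;
\While{some agent $i$ has $M_i\neq\emptyset$ and $\beta_iu_i(M_i\setminus\{g\})>\tau$ for all $g\in M_i$}{
  \eIf{$\beta_iu_i(g)<\max_j\beta_ju_j(g)$ for some $g\in M_i$}{
    Move one such good $g$ to an agent $j$ who maximizes $\beta_ju_j(g)$.\;
  }{
    $\beta_i\gets\rho\beta_i$\;
  }
}
\Return{$(M_1,\dots,M_n)$ and $(\beta_1,\dots,\beta_n)$}
\end{algorithm}

\begin{proof}
Algorithm~\ref{alg:bids} maintains two invariants for every agent~$i$:
\begin{enumerate}
\item[(a)] $\beta_iu_i(g)\ge\rho\max_j\beta_ju_j(g)$ for all $g\in M_i$;
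\item[(b)] if $\beta_i<1$, then $\beta_iu_i(M_i)\ge\rho\tau$.
\end{enumerate}
Both hold initially.
For~(a), a good moves only to a highest bidder, bids never increase, and an agent lowers her multiplier only when she is a highest bidder on all her goods.
For~(b), the loop condition shows that $\beta_iu_i(M_i)$ exceeds~$\tau$ after agent~$i$ gives away a good, and exceeds~$\rho\tau$ after she lowers her multiplier.
Receiving a good does not decrease this quantity.

By~(b), either $\beta_i=1$ or $\beta_iu_i(M)\ge\tau/2$.
The multipliers are therefore bounded away from zero, uniformly in~$\rho$, and each is lowered finitely often.
While the multipliers are unchanged, every good moves at most once.
Hence the algorithm terminates.

Now let $\rho\to1$ along a sequence for which the output partition is constant and the output multipliers converge.
The limiting multipliers are positive.
In the limit, (a) gives~(i).
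Using~(i), the termination condition gives~(ii), and (b) gives~(iii).
\end{proof}

\begin{lemma}\label{lem:welfare}
Let $D=\emptyset$ and $\tau\in(0,1]$.
The partition from Lemma~\ref{lem:market}, with payments $b_i\coloneqq\max\{0,\tau-p(M_i)\}$, is EFM and has social welfare at least $\varphi(\tau)\cdot\OPT$.
Of our normalization, only $o_i\le1$ for all~$i$ is needed.
\end{lemma}

\begin{proof}
We first claim that $U_i\ge\tau/\beta_i$ for every~$i$.
By~(i), $U_i=p(M_i)/\beta_i+b_i$.
If $\beta_i=1$, the claim follows from the definition of~$b_i$, and otherwise it follows from~(iii).

Consider two agents $i$ and~$j$, and recall that $u_i(g)\le p(g)/\beta_i$ for all~$g$.
If $p(M_j)\le\tau$, then
\[
u_i(M_j)+b_j\le\frac{p(M_j)+b_j}{\beta_i}=\frac{\tau}{\beta_i}\le U_i.
\]
Otherwise $b_j=0$, and the good $g\in M_j$ given by~(ii) satisfies $u_i(M_j\setminus\{g\})\le\tau/\beta_i\le U_i$.
Thus the allocation is EFM.

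By (i) and~(iii), we have $u_i(M_i)=p(M_i)/\beta_i\ge p(M_i)+\tau(1/\beta_i-1)$.
Moreover, $\sum_ip(M_i)=\sum_ip(O_i)\ge\sum_i\beta_io_i$.
Using $o_i\le1$ and then the AM--GM inequality, we obtain
\[
\sum_iu_i(M_i)\ge\sum_i\Bigl(\beta_io_i+\tau\Bigl(\frac1{\beta_i}-1\Bigr)\Bigr)
\ge\sum_io_i\Bigl(\beta_i+\frac{\tau}{\beta_i}-\tau\Bigr)
\ge(2\sqrt\tau-\tau)\cdot\OPT.\qedhere
\]
\end{proof}

Our lower bounds start from the familiar situation in which one agent values the goods more than many identical agents do.
The following construction makes such instances scaled.
Let $u$ and~$v$ be utility functions on a set~$H$ of goods, with $u(H)=1$ and $v(H)\le1$.
For positive integers $k$ and~$r$, the instance $I(k,r)$ has $k$ disjoint copies of~$H$ and one extra good~$h$, which is indivisible unless stated otherwise.
Each copy has one \emph{leader}, who values that copy according to~$u$.
It also has $r$ \emph{followers}, who value that copy according to~$v$ and value~$h$ at $1-v(H)$.
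All other values are zero.
We have $n=k(r+1)$, and we set $T=\tau n$.
This instance is scaled, and $\OPT\ge k$.

\begin{lemma}\label{lem:poor}
In every EFM allocation of $I(k,r)$, whether or not $h$ is divisible, each copy has a follower with utility at most $\tau+3/r$.
\end{lemma}

\begin{proof}
The bundle of a leader is worth at most~$1$ to her.
The followers of a copy have the same utility function, so their bundles are together worth at most~$1$ to them.
Hence the social welfare is at most~$2k$.
Let $\mu$ be the largest payment.
An agent with a positive payment is not envied, so every agent has utility at least~$\mu$.
Summing over the agents gives $n\mu\le T+2k$, and thus $\mu\le\tau+2/r$.
Finally, each copy has a follower whose bundle is worth at most $1/r$ to her.
\end{proof}

Suppose that, for some~$r$ and all~$k$, the goods of each copy contribute at most~$w$ to the social welfare of every fair allocation.
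Since $h$ contributes at most~$1$, the price is then at least $k/(kw+1)$, which tends to~$1/w$.
In the lower bounds below, we therefore only need to bound the contribution of one copy.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound:}
Let $H$ consist of $m$ indivisible goods, with $u(g)=1/m$ and $v(g)=\sqrt\tau/m$ for each of them.
Suppose that a leader receives $xm$ goods of her copy in an EFM allocation.
The follower given by Lemma~\ref{lem:poor} forces $\sqrt\tau\,(x-1/m)\le\tau+3/r$.
So $x\le\sqrt\tau+o(1)$ as $m,r\to\infty$, and the copy contributes at most
\[
x+(1-x)\sqrt\tau\le2\sqrt\tau-\tau+o(1).
\]

\noindent
\emph{Upper bound:}
The allocation in Lemma~\ref{lem:welfare} assigns all goods and pays at most~$\tau$ to each agent, so it is feasible.
Lemma~\ref{lem:payout} makes it complete.
\end{proof}

\subsection{Price of Exact Envy-Freeness}

For divisible goods, no agent needs to overspend.
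The resulting price is the same as in Theorem~\ref{thm:main}, and for unscaled utilities we can determine it for each number of agents.

\begin{theorem}\label{thm:divisible}
Suppose that all goods are divisible.
With $\tau\in(0,1)$ units of money per agent, the price of envy-freeness is $1/\varphi(\tau)$, for both scaled and unscaled utilities.
For $n$ agents, unscaled utilities and $0<T\le n-1$, it is $1/\varphi_n(T)$, where
\[
\varphi_n(T)\coloneqq1-\frac{(\sqrt{n-1}-\sqrt T)^2}{n}.
\]
\end{theorem}

\begin{proof}
For $\beta>0$, let
\[
f(\beta)\coloneqq\beta+\frac{T+\beta}{n}\Bigl(\frac1\beta-1\Bigr)=\frac{(n-1)\beta+T/\beta+1-T}{n}.
\]
The minimum of~$f$ is $\varphi_n(T)$, attained at $w\coloneqq\sqrt{T/(n-1)}$.

\medskip\noindent
\emph{Lower bounds:}
For the first claim, use $I(k,r)$ with $h$ divisible and with $H$ a single divisible good~$d$, where $u(d)=1$ and $v(d)=\sqrt\tau$.
By Lemma~\ref{lem:poor}, a leader's share~$x$ of her copy satisfies $\sqrt\tau\,x\le\tau+3/r$, and we conclude as in Theorem~\ref{thm:main}.

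For the second claim, take one divisible good that is worth~$1$ to agent~$1$ and $w\le1$ to all other agents.
Let agent~$1$ receive a fraction~$x$ in an envy-free allocation.
The other agents have total utility at most $T+w(1-x)$, and each has utility at least~$wx$.
Hence $x\le(T+w)/(nw)$, and the social welfare is at most $w+(1-w)x\le f(w)$.

\medskip\noindent
\emph{Upper bounds:}
Take a competitive equilibrium with equal budgets for the goods and the money together \citep{Eisenberg59}.
In it, everything with a positive price is sold, everything with price zero is worthless to all agents, and each agent spends her whole budget on what gives her the most utility per unit of price.
Since the budgets are equal, the allocation is envy-free.
Money has a positive price, which we normalize to~$1$.
Let $\lambda$ be the common budget, $P$ the total price of the goods, and $1/\beta_i\ge1$ the best utility per unit of price for agent~$i$.
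Then $n\lambda=T+P$, $U_i=\lambda/\beta_i$, and $P\ge\sum_i\beta_io_i$.
The social welfare is therefore
\[
\sum_iU_i-T=P+\lambda\sum_i\Bigl(\frac1{\beta_i}-1\Bigr)\ge\sum_i\Bigl(\beta_io_i+\lambda\Bigl(\frac1{\beta_i}-1\Bigr)\Bigr).
\]
If $T=\tau n$, then $\lambda\ge\tau o_i$, so the $i$th term is at least $\varphi(\tau)o_i$.
In general, $\lambda\ge(T+\beta_io_i)/n\ge o_i(T+\beta_i)/n$, so the $i$th term is at least $f(\beta_i)o_i\ge\varphi_n(T)o_i$.
\end{proof}

We next return to indivisible goods, in the subsidy model, where the amount of money is not fixed in advance.
The following statement does not assume our normalization.

\begin{corollary}\label{cor:subsidy}
Suppose that all goods are indivisible and that each is worth at most~$\delta$ to every agent.
Let $V\coloneqq\max_io_i$ and $\alpha\in(0,1]$.
Then there is an envy-free allocation of all goods that has social welfare at least $\alpha\cdot\OPT$ and pays each agent at most
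\[
(1-\sqrt{1-\alpha})^2\,V+n\delta.
\]
No smaller coefficient of~$V$ works for all~$n$, even if $n\delta$ is replaced by $C(n)\delta$ for an arbitrary function~$C$.
\end{corollary}

\begin{proof}
The case $V=0$ is trivial, so we rescale to $V=1$.
Let $\tau\coloneqq(1-\sqrt{1-\alpha})^2$, so that $\varphi(\tau)=\alpha$.
Take the allocation from Lemma~\ref{lem:welfare}, with utilities~$U_i$, and call a bundle together with its payment a \emph{package}.
Agent~$i$ values every package at most $U_i+\delta$.
As in \citet[Lemma~3.6]{Narayan21}, reassign the packages so as to maximize the total utility, and let $U_i'$ be the new utilities.
The social welfare does not decrease.
The numbers $e_i\coloneqq U_i+\delta-U'_i$ are nonnegative, and their sum is at most~$n\delta$.

Give each ordered pair $(i,j)$ a weight equal to $i$'s value for $j$'s package minus~$U_i'$.
\citet{Halpern19} showed that if no reassignment increases the total utility, then all envy is removed by paying each agent the maximum weight of a path that starts at her.
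Each edge leaving~$i$ has weight at most~$e_i$, so these additional payments are at most~$n\delta$.

For the last claim, let $0\le c<c'<\tau$.
Since $\varphi_n(c'n)\to\varphi(c')<\alpha$, we can fix~$n$ with $c'n\le n-1$ and $\varphi_n(c'n)<\alpha$.
Take the one-good instance from Theorem~\ref{thm:divisible} with $T=c'n$, and cut the good into $m$ equal indivisible goods.
Then $V=1$ and $\delta=1/m$, so $cV+C(n)\delta\le c'$ for large~$m$.
An envy-free allocation with such payments has social welfare at most $\varphi_n(c'n)<\alpha$, while $\OPT=1$.
\end{proof}

\subsection{Price of EFM / EFXM for Mixed Goods and Money}\label{sec:mixed}

With money, the price of EFM is $1/\varphi(\tau)$ when the other goods are all indivisible, and also when they are all divisible.
We now show that mixing the two kinds costs strictly more.

\begin{theorem}\label{thm:mixed}
Let $\tau\in(0,1)$.
For mixed goods with $\tau$ units of money per agent, and for both scaled and unscaled utilities, the prices of EFM and EFXM are at least $1/\psi(\tau)$ and at most
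\[
\min\Bigl\{\frac{1+\tau}{\psi(\tau)},\ \frac1\tau\Bigr\}.
\]
The lower bound holds for EFM already when $|D|=1$, and for EFXM already when $D=\emptyset$.
Moreover, $\psi(\tau)<\varphi(\tau)$.
\end{theorem}

The market of Lemma~\ref{lem:market} is no longer sufficient, since an agent who overspends may hold a divisible good or a good of small value.
We instead sell subsets of each~$O_i$ at the flat price~$\tau$.
The more subsets of~$O_i$ are sold, the less agent~$i$ is guaranteed, but each buyer adds at least~$\tau$ to the social welfare.
This works well unless $o_i$ is small.
In that case, we offer a single fixed subset of~$O_i$ at a market price.

\begin{lemma}\label{lem:efxm}
For every instance with $T=\tau n$, where $\tau\in(0,1)$, there is a possibly partial EFXM allocation that pays at most~$\tau$ to each agent and has social welfare at least $\kappa\cdot\OPT$, where $\kappa\coloneqq\max\{\psi(\tau)/(1+\tau),\,\tau\}$.
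\end{lemma}

\begin{proof}
Assume first that $D=\emptyset$.
Call agent~$i$ \emph{small} if $o_i\le2\tau$, and \emph{large} otherwise.
For each small agent~$i$, fix an inclusion-minimal set $L_i\subseteq O_i$ with $u_i(L_i)\ge\min\{o_i,\tau\}$, and call it a \emph{lot}.
Lots with different indices are regarded as distinct, even if they are empty.
No agent values a good in~$O_i$ more than agent~$i$ does, so
\begin{equation}\label{eq:lot}
u_j(L_i\setminus\{g\})\le\tau\qquad\text{for all $j\in N$ and $g\in L_i$.}
\end{equation}
A \emph{block} is a nonempty subset of~$O_i$ for a large agent~$i$.

A \emph{configuration} specifies a price $p_i\in[0,1]$ for each lot~$L_i$, and lets each agent hold one lot, one block, or nothing.
No lot is held twice, and the blocks held are disjoint.
Every block has price~$\tau$, and holding nothing has price~$0$.
The \emph{surplus}~$s_j$ of agent~$j$ is her value for what she holds minus its price.
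A configuration is \emph{valid} if
\begin{enumerate}
\item[(V1)] $s_j\ge0$ and $s_j\ge u_j(L_i)-p_i$ for all agents~$j$ and lots~$L_i$; and
\item[(V2)] every held block $B\subseteq O_i$ satisfies $u_i(B)\le\tau+s_i$, and $u_j(B\setminus\{g\})\le\tau+s_j$ for all $j\in N$ and $g\in B$.
\end{enumerate}
The configuration in which nobody holds anything and all lots have price~$1$ is valid, and the valid configurations form a compact set.
Choose one that maximizes $\sum_js_j$.
Subject to this, minimize $\sum_ip_i$, and then minimize the number of unheld lots with a positive price.
Give each agent what she holds, and pay her $\max\{0,\tau-q\}$, where $q$ is its price.

\paragraph{The allocation is EFXM}
Every agent~$j$ has $U_j\ge\tau+s_j\ge\tau$.
An agent with a positive payment holds either nothing or a lot priced below~$\tau$, so by (V1) she is not envied.
Every other agent holds a lot or a block, and the required inequalities follow from~\eqref{eq:lot} or (V2).

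\paragraph{The unallocated goods of a large agent have small value}
For a large agent~$i$, let $R_i$ be the set of goods in~$O_i$ that nobody holds.
We claim that $u_i(R_i)\le\tau+s_i$.
Otherwise, take an inclusion-minimal set $B\subseteq R_i$ such that $u_j(B)>\tau+s_j$ for some agent~$j$, and choose $j=i$ if possible.
Let agent~$j$ release what she holds and take the block~$B$.
Her surplus strictly increases, and the other surpluses and the prices are unchanged.
The block~$B$ satisfies (V2) by its minimality and the choice of~$j$.
The new configuration is therefore valid, which contradicts the maximality of $\sum_js_j$.

\paragraph{Every unheld lot has price zero}
Suppose that an unheld lot~$L$ has a positive price.
Say that agent~$j$ \emph{demands}~$L_i$ if $s_j=u_j(L_i)-p_i$.
Draw an edge from each lot to every agent who demands it, and from each agent to the lot that she holds, if any.

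Suppose that some simple path leads from~$L$ to a lot of price zero, or to an agent who holds no lot.
Let every agent on the path release what she holds and take the lot that precedes her.
All prices and surpluses are unchanged, so the configuration stays valid.
It has fewer unheld lots with a positive price, a contradiction.

Hence every lot in the set~$Z$ of lots reachable from~$L$, including $L$ itself, has a positive price, and every agent who demands a lot in~$Z$ holds a lot in~$Z$.
Lower the prices of all lots in~$Z$ by a small $\varepsilon>0$.
The surpluses of their holders rise by~$\varepsilon$.
For every other agent, the inequalities of (V1) concerning~$Z$ were strict, so they still hold.
The configuration stays valid, $\sum_js_j$ does not decrease, and $\sum_ip_i$ decreases.
This is again a contradiction.

\paragraph{Welfare guarantee}
For a large agent~$i$, let $t_i$ be the number of held blocks inside~$O_i$.
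The social welfare is the sum of all surpluses and of the prices of everything held.
As unheld lots have price zero, it equals
\[
\sum_{i\text{ small}}(s_i+p_i)+\sum_{i\text{ large}}(s_i+t_i\tau).
\]
We show that the term of each agent~$i$ is at least $\kappa o_i$.
Taking $t=1$ in~\eqref{eq:phipsi} gives $\psi(\tau)/(1+\tau)\le1/2$.
For a small agent, (V1) therefore yields
\[
s_i+p_i\ge u_i(L_i)\ge\min\{o_i,\tau\}\ge\max\{\tfrac12,\tau\}\cdot o_i\ge\kappa o_i.
\]

Now let $i$ be large.
Then $\tau<1/2$, and so $\kappa\le1/2$.
The set~$O_i$ is the union of $R_i$ and $t_i$ blocks, each of which is worth at most $\tau+s_i$ to agent~$i$.
Thus $o_i\le(t_i+1)(\tau+s_i)$, that is,
\[
s_i+t_i\tau\ge\frac{o_i}{t_i+1}+(t_i-1)\tau.
\]
If $t_i\le1$, the right-hand side is at least $o_i/2$, because $o_i>2\tau$.
If $t_i\ge2$, it is at least~$\tau o_i$, and it is also at least
\[
\frac{o_i}{1+\tau}\Bigl(\frac{1+\tau}{t_i+1}+(t_i-1)\tau\Bigr)=\frac{o_i}{1+\tau}\cdot\frac{1+t_i^2\tau}{1+t_i}\ge\frac{\psi(\tau)}{1+\tau}\,o_i.
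\]

\paragraph{Divisible goods}
If $D\ne\emptyset$, cut each $d\in D$ into $\ell$ equal indivisible pieces, which does not change $\OPT$.
Let $\alloc^\ell$ be the allocation constructed above.
Pass to a subsequence along which the allocation of~$M$ is constant and the fractions and payments converge, and let $\alloc$ be the limit.
The bounds on payments and social welfare carry over.

If agent~$j$ has a positive payment in~$\alloc$, then she is unenvied in~$\alloc^\ell$ for large~$\ell$.
If she has a positive fraction of some~$d$ in~$\alloc$, then she holds a piece of~$d$ for large~$\ell$, so the envy of any agent towards her is at most $1/\ell$.
In both cases she is unenvied in~$\alloc$.
Finally, the inequalities $U_i\ge u_i(M_j\setminus\{g\})$ for $g\in M_j$ hold in every~$\alloc^\ell$, and hence in~$\alloc$.
Thus $\alloc$ is EFXM.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
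\emph{Lower bound:}
Let $t$ attain the minimum in~\eqref{eq:phipsi}.
Since $\psi(\tau)\le(1+\tau)/2<1$, we have $t\tau<1$.
Let $0<\varepsilon<(1-t\tau)/(t+1)$, and let $H$ consist of indivisible goods $g_1,\dots,g_t$ and one more good~$z$, with the following values.
\begin{center}
\begin{tabular}{@{}l|cc@{}}
\toprule
& each of $g_1,\dots,g_t$ & $z$\\
\midrule
Leader ($u$) & $(1+\tau)/(t+1)$ & $(1-t\tau)/(t+1)$\\
Follower ($v$) & $\tau+\varepsilon$ & $\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}
Then $u(H)=1$ and $v(H)<1$.
We let $z$ be divisible for EFM, and indivisible for EFXM.

Consider a fair allocation of $I(k,r)$ with $r>3/\varepsilon$, and fix a copy.
By Lemma~\ref{lem:poor}, one of its followers has utility less than $\tau+\varepsilon$, which is her value for each of $g_1,\dots,g_t$.
A bundle that contains one of these goods can therefore contain neither a second one nor any part of~$z$.
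If the leader holds one of $g_1,\dots,g_t$, the copy contributes at most
\[
\frac{1+\tau}{t+1}+(t-1)(\tau+\varepsilon)+\varepsilon=\psi(\tau)+t\varepsilon.
\]
Otherwise, it contributes at most
\[
\frac{1-t\tau}{t+1}+t(\tau+\varepsilon)=\psi(\tau)+t\varepsilon.
\]
Letting $\varepsilon\to0$ proves the lower bound.

\medskip\noindent
\emph{Upper bound:}
This follows from Lemma~\ref{lem:efxm}, since EFXM implies EFM.

\medskip\noindent
\emph{Comparison with $\varphi$:}
For any $t\ge1$, rearranging shows that
\[
\frac{1+t^2\tau}{1+t}<2\sqrt\tau-\tau
\quad\Longleftrightarrow\quad
\Bigl(\frac1{\sqrt\tau}-(t+1)\Bigr)^2<t.
\]
The latter holds for $t=\lceil1/\sqrt\tau\rceil-1\ge1$.
\end{proof}

\begin{remark}
The bounds of Theorem~\ref{thm:mixed} differ by $o(1)$ as $\tau\to0$.
With $q=t+1$, the expression minimized in~\eqref{eq:phipsi} is $(1+\tau)/q+q\tau-2\tau$.
It is always at least $2\sqrt\tau-2\tau$, and it exceeds this by $O(\tau^{3/2})$ for $q=\lceil1/\sqrt\tau\rceil$.
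For mixed goods, both prices are therefore $\frac1{2\sqrt\tau}+\frac12+O(\sqrt\tau)$, compared with $\frac1{2\sqrt\tau}+\frac14+O(\sqrt\tau)$ in Theorem~\ref{thm:main}.
As $\tau\to1$, the losses have different orders.
The worst-case fraction of welfare lost is $(1-\sqrt\tau)^2$ in Theorem~\ref{thm:main}, and it lies between $(1-\tau)/2$ and $1-\tau$ in Theorem~\ref{thm:mixed}.
\end{remark}

\subsection{Dependence on the Number of Agents}

Finally, we connect the bounds above with those for instances without money.
We read $\sqrt{n/T}$ as~$\infty$ when $T=0$.

\begin{theorem}\label{thm:orders}
For mixed goods, $n$ agents and $0\le T\le n$, the prices of EFM and EFXM are
\[
\Theta\Bigl(\sqrt{\frac{n}{1+T}}\Bigr)\ \text{ for scaled utilities}
\quad\text{and}\quad
\Theta\Bigl(\min\Bigl\{n,\sqrt{\frac nT}\Bigr\}\Bigr)\ \text{ for unscaled utilities},
\]
with absolute implied constants.
The lower bounds hold already when $D=\emptyset$.
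\end{theorem}

\begin{proof}
\emph{Lower bounds:}
It suffices to consider EFM.
For scaled utilities, let $k\coloneqq\lfloor\frac12\sqrt{n/(1+T)}\rfloor$.
We may assume that $k\ge1$, as the price is always at least~$1$.
Take $k$ disjoint groups of $k$ indivisible goods.
For $i\le k$, agent~$i$ values each good of the $i$th group at~$1/k$, and the other goods at zero.
The remaining $n-k\ge n/2$ agents value every good at $1/k^2$.
One of these agents has utility at most $2(1+T)/n<1/k^2$, so every bundle in an EFM allocation contains at most one good.
The social welfare is then at most~$2$, while $\OPT\ge k$.

For unscaled utilities, let $w\coloneqq\max\{\sqrt{T/n},1/n\}\le1$.
Take $n$ indivisible goods, each worth $1/n$ to agent~$1$ and $w/n$ to everybody else.
Some agent other than~$1$ has utility at most $2(T+w)/n\le4w^2$.
If agent~$1$ receives $xn$ goods in an EFM allocation, then $w(x-1/n)\le4w^2$, so $x\le5w$.
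The social welfare is at most $x+w\le6w$, while $\OPT=1$.

\medskip\noindent
\emph{Upper bounds:}
It suffices to consider EFXM.
\citet[Theorems~4.1 and~4.2]{Li24} showed that, without money, its price is $O(\sqrt n)$ for scaled utilities and $O(n)$ for unscaled utilities.
These bounds remain valid, since the money may be left unallocated.
For $T=n$, we may likewise use only half of the money.
For $0<T<n$, let $\tau=T/n$.
We have $(1+t^2\tau)/(1+t)\ge2t\sqrt\tau/(1+t)\ge\sqrt\tau$ for all $t\ge1$, so Lemma~\ref{lem:efxm} bounds the price by $2\sqrt{n/T}$.
Taking the smaller of the available bounds proves the theorem.
\end{proof}

\section{Conclusion and Future Work}

We have determined how much social welfare a given amount of money per agent secures under EFM when the other goods are indivisible.
In the worst case over all numbers of agents, the fraction is $2\sqrt\tau-\tau$, just as for divisible goods.
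A second divisible good strictly lowers this guarantee.
It also raises the price for two agents with scaled utilities, from $4/3$ to~$3/2$.
We leave the following questions open.

\paragraph{The Exact Price for Mixed Goods}
Theorem~\ref{thm:mixed} leaves a gap of a factor of at most $1+\tau$.
Are the prices of EFM and EFXM both equal to $1/\psi(\tau)$?
Our upper bound gains nothing from the unallocated sets~$R_i$, so a natural first step is to sell these as well.

\paragraph{Computation and Exact Envy-Freeness}
The proof of Lemma~\ref{lem:market} takes a limit.
Can an EFM allocation with the guarantee of Theorem~\ref{thm:main} be found in polynomial time?
Can the term $n\delta$ in Corollary~\ref{cor:subsidy} be reduced to $O(\delta)$?

\end{document}
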